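# ALMOST LINEAR TIME ALGORITHMS FOR SUMS OF BIVARIATE CONVEX FUNCTIONS AND FOR FERMAT–TORRICELLI PROBLEMS WITH BOXES AND SEPARABLE DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a sum of $N$ continuous convex functions of two variables each, bounded by $R$ on a compact box, can be minimized over that box to additive error $\varepsilon$ by a deterministic algorithm using $N^{1+o(1)}\log^{O(1)}(NR/\varepsilon)$ real arithmetic operations and function evaluations. No smoothness, strict convexity, or submodularity is assumed. The method applies the MM principle with positively homogeneous majorants and reduces the problem to polylogarithmically many ordinary minimum cost flow problems. For bounded data we obtain the same bound for the generalized Fermat–Torricelli problem whose targets are axis-parallel boxes and whose dynamics are sublevel sets of separable convex functions. We also obtain it for box-constrained linear programs with two nonzero entries per column, including generalized minimum cost flows, with additive error in the cost and in the equations.

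**Key words.** MM principle, generalized Fermat–Torricelli problem, bivariate convex functions, submodularity, generalized flows

**AMS subject classifications.** 90C25, 90B85, 90C35, 68Q25

## 1. Introduction.

Fermat asked for a point whose total distance to several given points is least. In the modern form of the question the points are replaced by convex sets and the Euclidean norm by a support function; see [5, 14, 15]. A *dynamic* is a compact convex set $F\subset\mathbb R^n$ with $0\in\operatorname{int}F$. It generates the functions

$$\sigma_F(z):=\max\{\langle u,z\rangle\mid u\in F\},\qquad d_F(x;\Theta):=\inf\{\sigma_F(x-w)\mid w\in\Theta\}.$$

Given nonempty closed convex *targets* $\Omega_i$, dynamics $F_i$, and a convex *constraint set* $\Omega$, the *generalized Fermat–Torricelli problem* is

$$\text{minimize } T(x):=\sum_{i=1}^m d_{F_i}(x;\Omega_i)\ \text{ subject to } x\in\Omega. \tag{1}$$

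Nam, An, Rector, and Sun [15] treated (1), with a common dynamic, by combining Nesterov's smoothing [16] with the majorization minimization (MM) principle. Their main convergence theorem requires a normally smooth and round dynamic and a constraint set that misses the targets, and it gives no rate. Their Example 4.11 shows that the method can stall for two boxes in the $\ell_\infty$-norm. Boxes are also the targets in all their computations.

For points and the Euclidean norm, Cohen, Lee, Miller, Pachocki, and Sidford [6] reached relative error $\varepsilon$ in time $O(mn\log^3(m/\varepsilon))$, improving on interior point methods such as [20]. For points and the $\ell_\infty$-norm the problem reduces to a minimum cost flow [9]. We want a comparable bound for boxes and for dynamics that may be nonsmooth, asymmetric, and different for different targets.

Suppose that $F$ is *separable*, that is, defined by an inequality $\sum_j\varphi_j(u_j)\le1$. After one auxiliary variable is introduced, the distance to a box becomes a sum of convex functions of two variables. This leads to the problem

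$$\text{minimize } \Phi(y):=\sum_e f_e(y_{i(e)},y_{j(e)})\ \text{ subject to } y\in B, \tag{2}$$

where $B$ is a compact box. Our main result, Theorem 4.4, solves (2) for $N$ arbitrary continuous convex terms with $|f_e|\le R$. It is deterministic and reaches additive error $\varepsilon$ in $N^{1+o(1)}\log^{O(1)}(NR/\varepsilon)$ operations. Theorem 5.4 transfers this bound to (1) for boxes with separable dynamics and bounded data. It also admits targets and convex constraints that involve only two coordinates, the latter being satisfied to within $\varepsilon$.

Almost linear bounds are known for (2) when the terms are convex functions of the differences $y_i-y_j$, which is the dual of a network flow problem [2, 3, 4]. They are also known for unconstrained quadratic problems [8]. Terms of the form $\max\{0,\alpha y_i-\beta y_j-\gamma\}$ already give the dual of the *generalized* minimum cost flow problem. For $N$ arcs and $n$ nodes, Daitch and Spielman [8] obtained time $\widetilde O(N^{3/2})$ on lossy networks. The best high-accuracy bound that we know is the randomized $\widetilde O(N+n^{3/2})$ of Jiang, Kapralov, Li, and Sidford [11], and an exact strongly polynomial algorithm is given in [7]. Here $\widetilde O$ hides logarithms of the size, the data, and the accuracy. Corollary 6.2 gives $N^{1+o(1)}$, up to such logarithms, at every density.

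The proof has two new ingredients. The first is an MM iteration with positively homogeneous majorants, which shrinks a box while keeping a good point inside it. The second approximates any nonnegative Lipschitz convex function on a square, up to a logarithmic factor and a small additive error, by a sum of submodular and supermodular ones.

Several other ideas are borrowed. The doubling of variables is used in [10], the lattice exchange argument is due to Topkis [18], and upward and downward moves are standard for convex tension problems [12]. Multiplicative relabeling is classical for flows with gains [19]. Repeated solution of a constant-factor model is the iterative refinement of [1].

Section 2 collects the tools, section 3 studies the homogeneous MM iteration, and section 4 proves the main theorem. Section 5 treats problem (1), and section 6 treats linear programs.

We write $s_+:=\max\{s,0\}$ and use $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors, order intervals $[a,b]$, the maximum $\vee$, the minimum $\wedge$, and the product $\circ$ are coordinatewise. A *$\delta$-minimizer* is a feasible point whose value exceeds the minimum by at most $\delta$.

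An *operation* is a real arithmetic operation, a comparison, or a call to an oracle that returns a value of an input function to within a prescribed tolerance. All tolerances that we request are at least $(\varepsilon/NR)^{O(1)}$. Throughout, $N,R\ge2$, $0<\varepsilon\le1/2$, and

$$L:=\log(NR/\varepsilon).$$

Implied constants are absolute. Our bounds count operations; we make no claim about bit complexity or practical speed.

## 2. Perspectives, submodularity, and minimum cost flows.

We call $\Phi$ in (2) a *bivariate sum of size $(N,R)$* if the following hold:

- $B$ is a compact box with nonempty interior;
- there are at most $N$ variables and at most $N$ terms;
- each $f_e$ is continuous and convex, with $|f_e|\le R$, on the corresponding rectangle.

The two distinct indices of a term $e$ are denoted by $i,j$, and $y_e:=(y_i,y_j)$. A function of one variable is regarded as a function of two.

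Let $f$ be convex on a convex set containing $0$, with $f(0)=0$. Its *perspective* $P(p,\tau):=\tau f(p/\tau)$, $\tau>0$, is jointly convex and positively homogeneous. If $P(p,\tau)$ is defined, then convexity on the segment from $0$ to $p/\tau$ gives

$$P(p,\tau')\le P(p,\tau)\quad\text{for all }\tau'\ge\tau. \tag{3}$$

DEFINITION 2.1. *A function $f$ on a rectangle is* submodular *if $f(p\vee q)+f(p\wedge q)\le f(p)+f(q)$ for all $p,q$. It is* signed *if $f(s,t)$ or $f(s,-t)$ is a submodular function of $(s,t)$.*

Whenever an algorithm receives a signed function, it is told which alternative holds. The next facts are elementary; compare [13, 18]. Put $S:=[-1,1]^2$.

LEMMA 2.2. *The following hold:*

(i) *A convex positively homogeneous function on $\mathbb R^2_+$ is submodular.*

(ii) *If $\chi_1,\chi_2$ are monotone, then $(\chi_1(s)+\chi_2(t))_+$ is signed.*

(iii) *If $f$ is continuous and signed on $S$ and $\mu>0$, then the envelope*

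$$f^\mu(p):=\min\Big\{f(p')+\frac{\|p-p'\|^2}{2\mu}\ \Big|\ p'\in S\Big\}$$

*is signed, with the same alternative.*

*Proof.* For (i) and (ii) it suffices to consider $p_1>q_1$ and $p_2<q_2$.

(i) Put $D:=p_1q_2-p_2q_1>0$, $\alpha:=q_2(p_1-q_1)/D$, and $\beta:=p_1(q_2-p_2)/D$. Then $\alpha,\beta\in[0,1]$ and

$$p\vee q=\alpha p+\beta q,\qquad p\wedge q=(1-\alpha)p+(1-\beta)q.$$

Apply sublinearity to both identities and add.

(ii) After reflecting $t$ if necessary, $\chi_1$ and $\chi_2$ are monotone in opposite directions. The values of $\chi_1(s)+\chi_2(t)$ at $p\vee q$ and $p\wedge q$ then lie between its values at $p$ and $q$, and they have the same sum. Now use the convexity of $(\cdot)_+$.

(iii) We may assume that $f$ is submodular. Let $p',q'$ attain the minima for $p,q$. Use $p'\vee q'$ and $p'\wedge q'$ as competitors for $p\vee q$ and $p\wedge q$, and note that $(s-t)^2$ is submodular. $\square$

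LEMMA 2.3. *Let $f$ be convex on $[-1,1]^k$ with $|f|\le R$, and let $0<\eta\le1/2$.*

(i) *The function $f$ is $(2R/\eta)$-Lipschitz on $[-1+\eta,1-\eta]^k$, and $f((1-\eta)p)\le f(p)+2R\eta$ for all $p$.*

(ii) *If $k\le2$, then $\inf f$ can be computed to within $\eta$ by $O(\log^k(R/\eta))$ operations, with evaluation tolerance $(\eta/R)^{O(1)}$.*

*Proof.* (i) For the first claim, extend a segment of the smaller cube by length $\eta$ and compare slopes. The second follows from convexity between $p$ and $0$.

(ii) Let $k=1$. By (i), at a loss of $\eta/4$ we may assume a Lipschitz constant $O(R^2/\eta)$. Evaluate $f$ with tolerance $\eta'$ at the two trisection points. Discard the outer third adjacent to the point with the larger reported value. By convexity this raises the minimum by at most $2\eta'$. After $K=O(\log(R/\eta))$ steps, $f$ varies by at most $\eta/4$ on the remaining interval. Take $\eta':=\eta/(4K+2)$ and return a reported value on that interval.

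For $k=2$, apply this procedure to the convex function $s\mapsto\inf_tf(s,t)$. $\square$

By rescaling, (ii) applies on any compact interval or rectangle. The only deep result that we use is the following deterministic version of the theorem of [4].

THEOREM 2.4 (see [3]). *Consider a feasible minimum cost flow problem with $M$ arcs whose demands, capacities, and costs are integers of absolute value at most $U\ge2$. An exact optimal flow can be computed deterministically in time $M^{1+o(1)}\log^2U$.*

We need its standard dual form. By a *network problem* we mean

$$\text{minimize }\sum_jb_j\xi_j+\sum_{a=(i,j)}\kappa_a(\xi_j-\xi_i-\beta_a)_+\ \text{ subject to } l\le\xi\le u, \tag{4}$$

where $a$ runs over the arcs of a directed multigraph, $\kappa_a\ge0$, $l\le u$, and all data are integers.

COROLLARY 2.5. *A network problem with at most $M$ nodes and arcs and with data bounded by $U$ can be solved exactly in $M^{1+o(1)}\log^2(MU)$ operations.*

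*Proof.* Add a node $0$ with $\xi_0=0$. Replace the bounds by the terms $\kappa(\xi_j-\xi_0-u_j)_+$ and $\kappa(\xi_0-\xi_j+l_j)_+$, where $\kappa:=1+\sum|b_j|+\sum\kappa_a$. This penalty is exact. Setting $b_0:=-\sum_jb_j$ makes the objective invariant under adding a constant to $\xi$, so we may drop the condition $\xi_0=0$.

The objective is now the maximum over $0\le z_a\le\kappa_a$ of

$$\sum_j b_j\xi_j+\sum_a z_a(\xi_j-\xi_i-\beta_a).$$

Its linear programming dual is the feasible flow problem with capacities $\kappa_a$, costs $\beta_a$, and net outflows $b_j$. Compute an optimal flow $z$. Its residual network has no negative cycle.

Join a new root to all nodes by arcs of cost zero, and let $\xi$ be the vector of distances from the root. Then $\xi_j-\xi_i\le\beta_a$ if $z_a<\kappa_a$, and $\xi_j-\xi_i\ge\beta_a$ if $z_a>0$. Hence $\xi$ is optimal by complementary slackness.

To find the distances, send one unit from the root to every node at minimum cost, with all capacities equal to the number of nodes. An optimal flow uses only arcs that are tight for the distances, and it reaches every node. A search of its support therefore gives $\xi$. $\square$

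## 3. Homogeneous majorants and the MM principle.

In this section $\Lambda(d)=\sum_e\Lambda_e(d_e)$ is a bivariate sum of size $(N,R)$ on a box $[0,\bar d]$, with $\Lambda_e(0)=0$ for every $e$. The terms need not be signed. We look for a point that achieves a fixed fraction of $\min\Lambda\le0$.

Let $P_e$ be the perspective of $\Lambda_e$. For a vector $c$ with positive entries and $c\le\bar d/2$, and for $p\in\mathbb R^2_+\setminus\{0\}$, define

$$\lambda_e^c(p):=\frac12\Big(\frac{p_1}{c_i}+\frac{p_2}{c_j}\Big),\qquad H_e^c(p):=P_e\big(p,\lambda^c_e(p)\big).$$

Both functions are set to $0$ at $p=0$. The point $p/\lambda^c_e(p)$ lies on the segment joining $(2c_i,0)$ and $(0,2c_j)$, so $H_e^c$ is well defined. Put $H^c(d):=\sum_eH_e^c(d_e)$.

PROPOSITION 3.1. *The following properties hold:*

(i) *Each $H_e^c$ is continuous, convex, positively homogeneous, and submodular on $\mathbb R_+^2$, and $|H_e^c|\le R\lambda_e^c$.*

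(ii) *$\Lambda\le H^c$ on $[0,c]$, and $\Lambda(c)=H^c(c)$.*

*Proof.* Part (i) follows from the linearity of $\lambda_e^c$ and Lemma 2.2(i). For (ii), use (3) and the fact that $\lambda_e^c(d_e)\le1$ on $[0,c]$, with equality at $c$. $\square$

Thus $H^c$ is a majorant in the sense of the MM principle. Its homogeneity allows us to minimize it by network problems.

PROPOSITION 3.2. *Let $0<\delta\le1/2$ and $L_\delta:=\log(NR/\delta)$. A $\delta$-minimizer of $H^c$ on $[c/2,c]$ can be found by solving $O(L_\delta)$ network problems, each with $O(NL_\delta)$ arcs and integer data of $O(L_\delta)$ bits, and by $NL_\delta^{O(1)}$ further operations.*

*Proof.* We drop the superscript $c$. Let $d^*$ minimize $H$ on $[c/2,c]$, and let $d\in[c/2,c]$ be the current point. The box

$$V:=\{v\mid d\circ(1+v)\in[c/2,c]\}$$

contains $0$, and the coordinates of its points lie in $[-1/2,1]$. Define

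$$h_e(s):=H_e(d_i(1+s),d_j)-H_e(d_e),\qquad s\ge-1.$$

This function is convex and vanishes at $0$. For $v\in V$, homogeneity gives

$$H(d\circ(1+v))-H(d)=\sum_e\Big[H_e(d_e)v_j+(1+v_j)\,h_e\Big(\frac{v_i-v_j}{1+v_j}\Big)\Big]. \tag{5}$$

By Proposition 3.1(i), $|H_e(d_e)|\le R$ and $|h_e|\le3R$ on $[-1,1]$. Hence $h_e$ is $12R$-Lipschitz on $[-1/2,1/2]$.

Let $\omega$ be the largest power of two not exceeding $\delta/(640NR)$. Let $\hat h_e$ be the piecewise linear interpolant of $h_e$ at the nodes $0,\pm\omega,\pm2\omega,\pm4\omega,\dots,\pm1/2$. It is convex, and we claim that

$$h_e(s)\le\hat h_e(s)\le\tfrac12h_e(2s)+24R\omega\quad\text{for }|s|\le\tfrac12. \tag{6}$$

The first inequality is convexity. For $|s|<\omega$ the second follows from the Lipschitz bound. Otherwise choose a node $s'$ with $1\le s'/s\le2$. Then $\hat h_e(s)\le(s/s')h_e(s')\le\frac12h_e(2s)$, which proves the claim.

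For $v\in V/8$ we have $|v_i-v_j|\le3/16$, so we may define

$$\mathcal M(v):=\sum_e\Big[H_e(d_e)v_j+\tfrac12\hat h_e\big(2(v_i-v_j)\big)\Big].$$

Since $1+v_j\ge1/2$, relations (3), (5), and (6) yield

$$H(d\circ(1+v))-H(d)\le\mathcal M(v)\quad\text{for }v\in V/8. \tag{7}$$

Write $d^*=d\circ(1+v^*)$. Since $1+v_j^*\le2$, the same relations yield

$$\begin{aligned}\mathcal M(v^*/8)&\le\frac18\sum_e\Big[H_e(d_e)v_j^*+2h_e\Big(\frac{v_i^*-v_j^*}2\Big)\Big]+12NR\omega\\&\le\frac{H(d^*)-H(d)}8+12NR\omega.\end{aligned} \tag{8}$$

We now round the data. Replace the numbers $H_e(d_e)$ and the slopes of $\hat h_e$ by multiples of $\omega$ that differ from them by at most $2\omega$, keeping $\hat h_e(0)=0$. Evaluations with tolerance of order $\omega^2$ suffice for this. Taking running maxima keeps the slopes nondecreasing and preserves the error bound. The function $\mathcal M$ changes by at most $N\omega$ on $V/8$.

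Next round the bounds of $V/8$ toward zero to multiples of $\omega$. This raises the minimum of $\mathcal M$ by at most $25NR\omega$.

A convex piecewise linear function is an affine function plus a nonnegative combination of functions $(s-\beta)_+$. After the substitution $\xi=2v/\omega$ and multiplication by $2/\omega^2$, the rounded problem therefore has the form (4), up to an additive constant, and has the stated size. Its solution $v\in V/8$ satisfies $\mathcal M(v)\le\min_{V/8}\mathcal M+27NR\omega$.

By (7) and (8), the point $d':=d\circ(1+v)\in[c/2,c]$ satisfies

$$H(d')-H(d^*)\le\tfrac78\big(H(d)-H(d^*)\big)+40NR\omega.$$

Start from $d=c$, where the gap is at most $2NR$. After $k$ steps the gap is at most $2NR(7/8)^k+\delta/2$. $\square$

**Algorithm 1.**

> INPUT: $\Lambda$, $\bar d$, $\varepsilon$.
> INITIALIZE: $K:=\lceil\log_2(NR/\varepsilon)\rceil$, $\delta:=\varepsilon/(K+6)$, $c^0:=\bar d/2$.
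> For $k=0,\dots,K-1$, find a $\delta$-minimizer $c^{k+1}$ of $H^{c^k}$ on $[c^k/2,c^k]$.
> Set $c:=c^K$ and find a $\delta$-minimizer $d$ of $H^{c/2}$ on $[c/4,c/2]$.
> OUTPUT: $d$.

The iterates $c^k$ only decrease, so we must show that the boxes $[0,c^k]$ continue to contain a good point. We measure the quality of $a\in[0,c]$ by

$$W^c(a):=\sum_eW_e^c(a_e),\qquad W_e^c(p):=P_e\big(p,\max\{\tfrac14,\lambda_e^c(p)\}\big).$$

This function need not be convex, and the algorithm never evaluates it. By (3), $\Lambda\le W^c$ on $[0,c]$.

LEMMA 3.3. *Let $c'$ be a $\delta$-minimizer of $H^c$ on $[c/2,c]$. Then*

$$W^{c'}(a\wedge c')\le W^c(a)+\delta\quad\text{for every }a\in[0,c].$$

*Proof.* We first show that every term satisfies

$$W_e^c(a_e\wedge c'_e)+H_e^c(a_e\vee c'_e)\le W_e^c(a_e)+H_e^c(c'_e). \tag{9}$$

If $a_e\le c'_e$, this is an equality. Otherwise one coordinate, say $i$, satisfies $a_i>c'_i\ge c_i/2$. Then $\lambda_e^c\ge1/4$ at both $a_e$ and $a_e\wedge c_e'$. So $W_e^c$ agrees with $H_e^c$ at these two points, and (9) is the submodularity of $H_e^c$.

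Since $a\vee c'\in[c/2,c]$, we have $H^c(c')\le H^c(a\vee c')+\delta$. Summing (9) over $e$ gives $W^c(a\wedge c')\le W^c(a)+\delta$. Finally, $\lambda_e^{c'}\ge\lambda_e^c$, so $W^{c'}\le W^c$ on $[0,c']$ by (3). $\square$

THEOREM 3.4. *Let $\Lambda$ be a bivariate sum of size $(N,R)$ on $[0,\bar d]$ whose terms vanish at $0$. Algorithm 1 returns $d\in[0,\bar d/4]$ such that*

$$\Lambda(d)\le\frac1{16}\min_{[0,\bar d]}\Lambda+\varepsilon.$$

*It solves $O(L^2)$ network problems with $O(NL)$ arcs and data of $O(L)$ bits.*

*Proof.* By Proposition 3.1,

$$\Lambda(c^{k+1})\le H^{c^k}(c^{k+1})\le H^{c^k}(c^k/2)+\delta=\tfrac12\Lambda(c^k)+\delta.$$

Hence $c=c^K$ satisfies $\Lambda(c)\le2^{-K}NR+2\delta\le\varepsilon+2\delta$.

Let $d^*$ minimize $\Lambda$ on $[0,\bar d]$. The point $d^*/4$ lies in $[0,c^0]$, and (3) gives

$$W^{c^0}(d^*/4)\le\sum_eP_e(d_e^*/4,1/4)=\tfrac14\Lambda(d^*).$$

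Applying Lemma 3.3 $K$ times, we obtain $a\in[0,c]$ with $\Lambda(a)\le W^c(a)\le\frac14\Lambda(d^*)+K\delta$.

Put $b:=(a+c)/2$. Then $b/2\in[c/4,c/2]$ and $\lambda_e^{c/2}(b_e/2)\ge1/2$. Thus

$$H^{c/2}(b/2)\le\sum_eP_e(b_e/2,1/2)=\tfrac12\Lambda(b)\le\tfrac14\big(\Lambda(a)+\Lambda(c)\big).$$

It follows that

$$\Lambda(d)\le H^{c/2}(d)\le H^{c/2}(b/2)+\delta\le\frac{\Lambda(d^*)}{16}+\frac{\varepsilon+(K+6)\delta}4.$$

The last fraction equals $\varepsilon/2$. The count of network problems follows from Proposition 3.2. $\square$

## 4. Sums of bivariate convex functions.

Theorem 3.4 explores one orthant at the current point. When the terms are signed, doubling the variables lets us explore all orthants at once.

Let $B=[\underline y,\overline y]$ and $y\in\operatorname{int}B$. Put $\bar d:=(\overline y-y,\ y-\underline y)$, and consider $d=(d^+,d^-)\in[0,\bar d]$. To a submodular term $f_e$ we associate the two terms

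$$f_e(y_i+d_i^+,y_j+d_j^+)-f_e(y_e),\qquad f_e(y_i-d_i^-,y_j-d_j^-)-f_e(y_e).$$

To a signed term of the other kind we associate

$$f_e(y_i+d_i^+,y_j-d_j^-)-f_e(y_e),\qquad f_e(y_i-d_i^-,y_j+d_j^+)-f_e(y_e).$$

Let $\Lambda^y$ be the sum of all these terms. It is a bivariate sum of size $(2N,2R)$ whose terms vanish at $0$.

**Algorithm 2.**

> INPUT: $\Phi$ with signed terms, $B$, $\varepsilon$.
> INITIALIZE: Let $y$ be the center of $B$.
> Repeat the following $\lceil32\ln(4NR/\varepsilon)\rceil$ times:
> &emsp;Apply Algorithm 1 to $\Lambda^y$ with accuracy $\varepsilon/32$ to obtain $(d^+,d^-)$.
> &emsp;Set $y:=y+(d^+-d^-)/2$.
> OUTPUT: $y$.

THEOREM 4.1. *Let $\Phi$ be a bivariate sum of size $(N,R)$ with signed terms. Algorithm 2 returns an $\varepsilon$-minimizer. It solves $O(L^3)$ network problems with $O(NL)$ arcs and data of $O(L)$ bits, and it uses $NL^{O(1)}$ further operations.*

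*Proof.* The iterates stay in $\operatorname{int}B$ because $d\le\bar d/4$. Let $y'$ be the iterate that follows $y$. For each $e$, the point $y'_e$ is the midpoint of the two points at which the associated terms evaluate $f_e$. Hence

$$\Phi(y')-\Phi(y)\le\tfrac12\Lambda^y(d).$$

Let $y^*$ minimize $\Phi$, and take $d^*:=((y^*-y)_+,(y-y^*)_+)$. By Definition 2.1, the two terms associated with $f_e$ have sum at most $f_e(y_e^*)-f_e(y_e)$ at $d^*$. Thus $\min\Lambda^y\le\Phi(y^*)-\Phi(y)$. Theorem 3.4 now gives

$$\Phi(y')-\Phi(y^*)\le\tfrac{31}{32}\big(\Phi(y)-\Phi(y^*)\big)+\tfrac{\varepsilon}{64}.$$

The initial gap is at most $2NR$, and the conclusion follows. $\square$

To remove the sign condition we improve a lower bound instead of a feasible point. We first use smoothing to extract lower bounds from Theorem 4.1.

PROPOSITION 4.2. *Let $\Phi=\sum_ef_e$ be a bivariate sum of size $(N,R)$ on $B=[-1,1]^\nu$ with signed $R$-Lipschitz terms, and let $0<\delta\le1/2$. One can compute $y\in B$ and affine functions $m_e$ such that $m_e\le f_e$ on $S$ and*

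$$\min_{y'\in B}\sum_em_e(y'_e)\ge\Phi(y)-\delta.$$

*The cost is that of Theorem 4.1, with $L$ replaced by $\log(NR/\delta)$.*

*Proof.* Put $\mu:=\delta/(2NR^2)$ and $\theta:=\delta\mu/(16N)$. The envelopes $f_e^\mu$ of Lemma 2.2(iii) are convex and signed, and their gradients are $1/\mu$-Lipschitz. On $S$ they satisfy $|f_e^\mu|\le R$ and

$$f_e-\mu R^2/2\le f_e^\mu\le f_e.$$

They can be evaluated by Lemma 2.3(ii). Use Theorem 4.1 to find a $(\delta\theta/4)$-minimizer $y$ of $\Phi^\mu:=\sum_ef_e^\mu$ on $B$. For every $y'\in B$,

$$-\frac{\delta\theta}4\le\Phi^\mu(y+\theta(y'-y))-\Phi^\mu(y)\le\theta\langle\nabla\Phi^\mu(y),y'-y\rangle+\frac{4N\theta^2}\mu.$$

Therefore $\langle\nabla\Phi^\mu(y),y'-y\rangle\ge-\delta/2$.

The tangent plane of $f_e^\mu$ at $y_e$ lies below $f_e$ on $S$. On $B$, the sum of these planes is at least $\Phi^\mu(y)-\delta/2\ge\Phi(y)-3\delta/4$. Since the gradients are Lipschitz, difference quotients determine each plane to within $\delta/(8N)$ on $S$, with steps and tolerances $(\delta/NR)^{O(1)}$. Lower each computed plane by $\delta/(8N)$ to obtain $m_e$. $\square$

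The next lemma approximates a nonnegative convex function from below by a few signed ones.

LEMMA 4.3. *Let $G:S\to[0,\infty)$ be convex and $\Gamma$-Lipschitz, where $\Gamma\ge1$, and let $\delta\le1$ be a power of two. For $\gamma$ in the set $\mathcal G:=\{0\}\cup\{\pm2^k\mid k\in\mathbb Z,\ \delta\le2^k\le\Gamma\}$, define*

$$\chi_\gamma^\pm(s):=\min\{G(s',t')-\gamma t'\mid(s',t')\in S,\ \pm(s'-s)\ge0\},$$

$$A_\gamma^\pm(s,t):=\big(\chi_\gamma^\pm(s)+\gamma t\big)_+.$$

*These $J:=2|\mathcal G|$ functions $A_\gamma^\pm$ are convex, signed, and $2\Gamma$-Lipschitz. They satisfy $0\le A_\gamma^\pm\le G$, and their average $\widetilde G$ satisfies*

$$\frac{G}{2J}-2\delta\le\widetilde G\le G\quad\text{on }S. \tag{10}$$

*Proof.* The function $\chi_\gamma(s):=\min_{|t'|\le1}(G(s,t')-\gamma t')$ is convex and $\Gamma$-Lipschitz. If $s_0$ minimizes it, then

$$\chi^+_\gamma(s)=\chi_\gamma(s\vee s_0),\qquad\chi^-_\gamma(s)=\chi_\gamma(s\wedge s_0).$$

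Both functions are convex and $\Gamma$-Lipschitz; the first is nondecreasing and the second nonincreasing. Hence $A_\gamma^\pm$ is convex and $2\Gamma$-Lipschitz, and it is signed by Lemma 2.2(ii). The choice $(s',t')=(s,t)$, together with $G\ge0$, gives $A_\gamma^\pm\le G$.

Fix $(s,t)\in S$ and a subgradient $(g_1,g_2)$ of $G$ there with norm at most $\Gamma$. Choose the sign so that $\pm g_1\ge0$. Every point admissible in the definition of $\chi_\gamma^\pm(s)$ then satisfies

$$G(s',t')\ge G(s,t)+g_2(t'-t).$$

If $|g_2|<\delta$, this gives $A_0^\pm(s,t)\ge G(s,t)-2\delta$. Otherwise there is $\theta\in(1/2,1]$ with $\gamma:=\theta g_2\in\mathcal G$. Because $G\ge0$,

$$G(s',t')\ge\theta G(s',t')\ge\theta G(s,t)+\gamma(t'-t),$$

and so $A_\gamma^\pm(s,t)\ge G(s,t)/2$.

In either case one of the $J$ nonnegative functions is at least $G(s,t)/2-2\delta$ at $(s,t)$. This proves (10). $\square$

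We state the final algorithm for $B=[-1,1]^\nu$ and $R$-Lipschitz terms. Put $\Gamma:=4NR$. Let $\delta\le1/2$ be the largest power of two such that $24NJ\delta\le\varepsilon$, where $J$ is determined by $\Gamma$ and $\delta$ as in Lemma 4.3. Since $J=O(\log(\Gamma/\delta))$, both $J$ and $\log(1/\delta)$ are $O(L)$.

**Algorithm 3.**

> INPUT: $\Phi$, $\varepsilon$.
> INITIALIZE: Let $\ell_e$ be the constant function $-R$ for every $e$.
> Repeat the following
> &emsp;Set $b:=\min_{y'\in B}\sum_e\ell_e(y'_e)$.
> &emsp;Let $A_{e,1},\dots,A_{e,J}$ be the functions of Lemma 4.3 for $G_e:=f_e-\ell_e$.
> &emsp;Apply Proposition 4.2, with accuracy $\delta$, to the terms $(\ell_e+A_{e,k})/J$ to obtain $y$ and $m_{e,k}$.
> &emsp;Set $\ell_e:=\sum_km_{e,k}$.
> until an estimate of $\Phi(y)-b$, computed to within $\varepsilon/4$, is at most $3\varepsilon/4$.
> OUTPUT: $y$.

THEOREM 4.4. *For every bivariate sum $\Phi$ of size $(N,R)$, given by evaluation oracles for its terms, an $\varepsilon$-minimizer can be computed deterministically in*

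$$N^{1+o(1)}\log^{O(1)}(NR/\varepsilon)$$

*operations. The computation consists of $O(L^5)$ network problems, each with $O(NL^2)$ arcs and data of $O(L)$ bits, and $NL^{O(1)}$ further operations.*

*Proof.* Rescale $B$ to $[-1,1]^\nu$. By Lemma 2.3(i), shrinking it by the factor $1-\varepsilon/(4NR)$ raises the minimum by at most $\varepsilon/2$ and makes the terms $(8NR^2/\varepsilon)$-Lipschitz. Rescale again, enlarge $R$, and halve $\varepsilon$. This changes $L$ by a bounded factor, so we may assume the setting of Algorithm 3. Write $\Phi^*:=\min_B\Phi$.

We prove by induction that, at the start of every iteration,

$$\ell_e\text{ is affine},\qquad\ell_e\le f_e\text{ on }S,\qquad b\ge-NR. \tag{11}$$

This holds initially. Assume it for some iteration. Then $b\le\Phi^*$. Since $\sum_e\ell_e(0)\ge-NR$ and every $\ell_e$ is at most $R$ on $S$, we have $\ell_e(0)\ge-2NR$. Therefore

$$\|\nabla\ell_e\|_1=\max_S\ell_e-\ell_e(0)\le3NR.$$

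So $G_e$ is nonnegative and $\Gamma$-Lipschitz, and Lemma 4.3 applies. The terms $(\ell_e+A_{e,k})/J$ are convex and signed, and their values and Lipschitz constants are $O(NR)$. Thus Proposition 4.2 applies as well.

Let $\widetilde\Phi$ be the sum of these terms. By (10) and the inequality $\sum_e\ell_e(y_e)\ge b$,

$$\widetilde\Phi(y)-b\ge\Big(\sum_e\ell_e(y_e)-b\Big)+\frac1{2J}\sum_eG_e(y_e)-2N\delta\ge\frac{\Phi(y)-b}{2J}-2N\delta.$$

The new affine functions satisfy $\sum_km_{e,k}\le\ell_e+\widetilde G_e\le f_e$. The new lower bound $b'$ satisfies $b'\ge\widetilde\Phi(y)-\delta$. Since $3N\delta\le\varepsilon/(8J)$, we obtain

$$b'-b\ge\frac{\Phi(y)-b}{2J}-\frac{\varepsilon}{8J}.$$

If the algorithm stops, then $\Phi(y)\le b+\varepsilon\le\Phi^*+\varepsilon$. If it does not, then $\Phi(y)-b>\varepsilon/2$, and hence

$$b'-b\ge\frac{\Phi(y)-b}{4J}\ge\frac{\max\{\Phi^*-b,\ \varepsilon/2\}}{4J}.$$

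In particular $b'\ge b$, which completes the induction for (11).

The gap $\Phi^*-b$ is initially at most $2NR$. Each iteration that does not stop multiplies it by at most $1-1/(4J)$. Since $b'\le\Phi^*$, such an iteration can occur only when the gap is at least $\varepsilon/(8J)$. Thus there are $O(JL)=O(L^2)$ iterations.

Each iteration applies Proposition 4.2 to at most $NJ=O(NL)$ terms. The functions $\ell_e$ are stored by their coefficients, so a value of $A_{e,k}$ requires only one application of Lemma 2.3(ii) to $f_e$ plus an affine function. The cost of an evaluation is therefore $L^{O(1)}$ in every iteration. The stated counts follow, and Corollary 2.5 gives the total. $\square$

## 5. Generalized Fermat–Torricelli problems involving boxes.

A *box target* is a product of nonempty closed intervals, which may be points, half-lines, or the whole line. For instance, an observation with missing entries defines a box whose sides are points and lines; see [21] for medians of such data. A *planar target* is a set $\{x\mid(x_j,x_k)\in C\}$, where $C\subset\mathbb R^2$ is nonempty, closed, and convex.

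DEFINITION 5.1. *A dynamic $F$ is* separable *if*

$$F=\Big\{u\in D_1\times\dots\times D_n\ \Big|\ \sum_{j=1}^n\varphi_j(u_j)\le1\Big\},$$

*where each $D_j$ is a compact interval containing $0$ and each $\varphi_j:D_j\to\mathbb R$ is continuous and convex with $\varphi_j(0)=0$.*

*Example* 5.2. Take $D_j=[-1,1]$.

- The choice $\varphi_j(u)=|u|^q$, $1\le q<\infty$, gives $\sigma_F=\|\cdot\|_p$ with $1/p+1/q=1$.
- The choice $\varphi_j=0$ gives the $\ell_1$-norm.
- The choice $\varphi_j(u)=|u|/k$ gives the sum of the $k$ largest absolute values of the coordinates.

Other choices give coordinate weights and different weights for the two directions of an axis. The functions $\varphi_j$ may also be negative. For instance, the Euclidean unit ball centered at $w$, with $\|w\|<1$, corresponds to $\varphi_j(u)=(u^2-2w_ju)/(1-\|w\|^2)$ on $[-2,2]$.

For an interval $I$, put $\sigma_I(u):=\sup_{w\in I}uw$.

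PROPOSITION 5.3. *Let $F$ be separable and $\Theta=I_1\times\dots\times I_n$. For $s\in\mathbb R$ and $t\ge0$, define*

$$f_j(s,t):=\max\{us-\sigma_{I_j}(u)-t\varphi_j(u)\mid u\in D_j,\ \sigma_{I_j}(u)<\infty\}.$$

*Each $f_j$ is continuous, convex, and nonnegative, and $f_j=0$ if $I_j=\mathbb R$. Moreover,*

$$d_F(x;\Theta)=\min_{t\ge0}\Big\{t+\sum_{j=1}^nf_j(x_j,t)\Big\},$$

*and the minimum is attained at some $t\le d_F(x;\Theta)$.*

*Proof.* The admissible values of $u$ form a compact interval containing $0$, which equals $\{0\}$ if $I_j=\mathbb R$. Thus $f_j$ is a maximum of affine functions with bounded coefficients, one of which is zero. This gives the first assertions.

Since $F$ is compact, the minimax theorem [17, Corollary 37.3.2] yields

$$d_F(x;\Theta)=\max_{u\in F}\sum_j\big(u_jx_j-\sigma_{I_j}(u_j)\big).$$

This is a concave maximization over a product of compact intervals, with the single constraint $\sum_j\varphi_j(u_j)\le1$. The point $u=0$ satisfies the constraint strictly. Lagrange duality therefore gives the formula, with attainment. The bound on $t$ follows from $f_j\ge0$. $\square$

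We make the following assumptions on problem (1).

**(A1)** The set $\Omega=\{x\in B\mid g_k(x)\le0,\ k=1,\dots,r\}$ is nonempty. Here $r\ge0$, and $B\subset[-R,R]^n$ is a compact box with nonempty interior. Each $g_k$ is a continuous convex function of two coordinates with $|g_k|\le R$ on $B$.

**(A2)** Each pair $(\Omega_i,F_i)$ is of one of two types.

- (a) $\Omega_i=\prod_jI_{ij}$ is a box target whose finite endpoints lie in $[-R,R]$, and $F_i$ is separable, with $D_{ij}\subset[-R,R]$ and $|\varphi_{ij}|\le R$.
- (b) $\Omega_i$ is a planar target, $F_i$ is any dynamic, and $d_{F_i}(\cdot;\Omega_i)\le R$ on $B$.

The intervals are given explicitly. The functions $g_k$ and $\varphi_{ij}$ and the distances in (b) are given by evaluation oracles. Let $N$ be $n+m+r$ plus the number of sides $I_{ij}\ne\mathbb R$.

THEOREM 5.4. *Under* (A1) *and* (A2), *one can compute deterministically, in $N^{1+o(1)}\log^{O(1)}(NR/\varepsilon)$ operations, a point $x\in B$ such that*

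$$T(x)\le\min_\Omega T+\varepsilon\quad\text{and}\quad g_k(x)\le\varepsilon\ \text{ for }k=1,\dots,r.$$

*Proof.* Put $\tau:=2NR^2$. Every distance $d_{F_i}(\cdot;\Omega_i)$ is at most $\tau$ on $B$, so $0\le T\le N\tau$ there. For targets of type (a), let $f_{ij}$ be the functions of Proposition 5.3. With $\rho:=(N\tau+1)/\varepsilon$, define

$$\Phi(x,t):=\sum_{i\text{ of type (a)}}\Big(t_i+\sum_{j:\,I_{ij}\neq\mathbb R}f_{ij}(x_j,t_i)\Big)+\sum_{i\text{ of type (b)}}d_{F_i}(x;\Omega_i)+\rho\sum_{k=1}^rg_k(x)_+$$

for $x\in B$ and $t_i\in[0,\tau]$.

A planar target is invariant under translations in all but two coordinates, so its distance function depends on those two only. Hence $\Phi$ is a bivariate sum of size $(N,(NR/\varepsilon)^{O(1)})$. The functions $f_{ij}$ can be evaluated by Lemma 2.3(ii).

Let $(x,t)$ be the $\varepsilon$-minimizer given by Theorem 4.4. By Proposition 5.3,

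$$T(x)+\rho\sum_kg_k(x)_+\le\Phi(x,t)\le\min_\Omega T+\varepsilon\le N\tau+1.$$

Both conclusions follow. $\square$

For $\ell_p$-norms the dependence on the size of the data can be removed.

COROLLARY 5.5. *Let $\Omega=\mathbb R^n$, let all targets be boxes, and let $\sigma_{F_i}=\|\cdot\|_{p_i}$ with $p_i\in[1,\infty]$. Counting the evaluation of a power as one operation, one can compute deterministically a point $x$ with $T(x)\le(1+\varepsilon)\min T$ in $N^{1+o(1)}\log^{O(1)}(N/\varepsilon)$ operations. The bound does not depend on the exponents or on the endpoints.*

*Proof.* By sorting the endpoints in each coordinate, find a minimizer $x^0$ of $\sum_{i,j}\operatorname{dist}(x_j,I_{ij})$. Let $v$ be its value. If $v=0$, return $x^0$. Otherwise $\inf T\ge v/n$, because $\|z\|_p\ge\|z\|_1/n$.

Every $I_{ij}$ meets $[x_j^0-v,x_j^0+v]$. Projecting onto the cube $x^0+[-v,v]^n$ therefore increases no $\operatorname{dist}(x_j,I_{ij})$, and so the cube contains a minimizer of $T$. An endpoint of $I_{ij}$ outside $[x_j^0-v,x_j^0+v]$ can be made infinite without changing $T$ on the cube.

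Translate by $-x^0$, divide by $v$, and apply Theorem 5.4 with $R=2$ and accuracy $\varepsilon/n$. $\square$

Neither result requires smooth or round dynamics, a unique solution, or a constraint set disjoint from the targets. In particular, Corollary 5.5 covers [15, Example 4.11], where majorization by projections stalls.

## 6. Examples from linear programming.

The first example shows that problem (1) with nonsmooth dynamics contains systems of linear inequalities in two variables each.

*Example* 6.1. Let $\alpha,\beta\ne0$, $\gamma\in\mathbb R$, and $C:=|\alpha|+|\beta|+|\gamma|$. Let $\sigma_F$ be a weighted $\ell_\infty$-norm with weights $|\alpha|$ and $|\beta|$ on two distinct coordinates $j$ and $k$. Consider the box targets

$$\Omega_1:=\{x\mid\alpha x_j\le\gamma-C,\ \beta x_k\le-C\},\qquad\Omega_2:=\{x\mid\beta x_k\ge C\}.$$

For $x\in[-1,1]^n$ we have

$$\begin{aligned}d_F(x;\Omega_1)+d_F(x;\Omega_2)&=\max\{\alpha x_j-\gamma+C,\ \beta x_k+C\}+C-\beta x_k\\&=2C+(\alpha x_j-\beta x_k-\gamma)_+.\end{aligned}$$

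Thus minimizing the total violation of such a system over the cube is an instance of (1), with two targets per inequality.

We next treat the dual programs. They include the generalized minimum cost flow problem, in which each arc multiplies the flow through it by its own gain. The proof recovers a primal solution by Nesterov's smoothing, in the explicit form of [15, Theorem 2.1].

COROLLARY 6.2. *Consider a feasible linear program*

$$v^*:=\min\{\langle c,z\rangle\mid Az=b,\ l\le z\le u\},$$

*where $A$ has at most $N$ rows, at most $N$ columns, and at most two nonzero entries in each column. Suppose that all data lie in $[-R,R]$. One can compute deterministically, in $N^{1+o(1)}\log^{O(1)}(NR/\varepsilon)$ operations, a point $z\in[l,u]$ such that*

$$\|Az-b\|\le\varepsilon\quad\text{and}\quad\langle c,z\rangle\le v^*+\varepsilon.$$

*Proof.* Put $\mu:=\varepsilon^2/(12NR^2)$ and

$$\Phi(y):=\frac\mu2\|y\|^2+\max_{z\in[l,u]}\Big\{\langle y,Az-b\rangle-\langle c,z\rangle-\frac\mu2\|z\|^2\Big\}.$$

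The maximum splits over the columns, so $\Phi$ is a sum of at most $2N$ explicit convex functions of at most two variables. The maximizer $z(y)$ is the Euclidean projection of $(A^\top y-c)/\mu$ onto $[l,u]$, and $\nabla\Phi(y)=\mu y+Az(y)-b$.

Let $y^*$ be the unconstrained minimizer of $\Phi$, and put $z^*:=z(y^*)$. Then $Az^*-b=-\mu y^*$. Comparing $z^*$ with an optimal solution of the program in the maximum above gives

$$\langle c,z^*\rangle+\frac{\|Az^*-b\|^2}\mu\le v^*+\frac{\mu NR^2}2.$$

Since $|\langle c,z\rangle|\le NR^2$ on $[l,u]$, it follows that

$$\|Az^*-b\|\le\varepsilon/2,\qquad\langle c,z^*\rangle\le v^*+\varepsilon/2,\qquad\|y^*\|\le1/\mu.$$

On the cube $\|y\|_\infty\le1/\mu$ the terms of $\Phi$ are bounded by $(NR/\varepsilon)^{O(1)}$. Use Theorem 4.4 to find a $\delta$-minimizer $y$ there. Strong convexity gives $\|y-y^*\|\le\sqrt{2\delta/\mu}$, and hence

$$\|z(y)-z^*\|\le\frac{\|A\|}\mu\sqrt{\frac{2\delta}\mu}.$$

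For a suitable $\delta=(\varepsilon/NR)^{O(1)}$, the point $z(y)$ has the required properties. $\square$

*Remark* 6.3. By introducing partial sums, a linear equation with $k$ nonzero coefficients can be written as at most $k$ equations in at most three variables each. An analogue of Theorem 4.4 for terms in three variables would therefore give the accuracy of Corollary 6.2 for every box-constrained linear program, in time almost linear in the number of nonzero entries. Our argument uses two variables in Lemma 2.2(i), in identity (5), and in Lemma 4.3. It gives no bound for general targets in high dimension, such as Euclidean balls or arbitrary half-spaces.
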